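\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ty}{\operatorname{type}}
\newcommand{\En}{\mathcal E_n}

\begin{document}

\begin{center}
{\large\textbf{When Do Occupation Times Determine a Curve?\\ A Phase Transition Below Two Derivatives}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
The times that a curve spends in different bands of values are widely used as features, although they seem to forget the order in which the values occur. We prove that for Gaussian curves this loss depends on a critical smoothness $\nu_*$, with $\frac12+\sqrt2\le\nu_*<2$. Every nondegenerate stationary Gaussian process smoother than $\nu_*$, with any independent analytic trend added, is almost surely determined up to time reversal by the histogram of its values. Mat\'ern processes of smoothness $\nu<\frac12+\sqrt2$, $\nu\ne1$, are not. Likewise, fractional Brownian motion is determined up to sign by its absolute value when the Hurst index is close to one, but not when it is below $\sqrt2-\frac12$. We deduce when the blinding procedure based on occupation times is asymptotically lossless.

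\medskip
\textit{\textbf{Keywords:} Feature Selection, Occupation Measure, Gaussian Processes, Sign Retrieval.}

\textit{\textbf{MSC[2020]} 60G15, 60G17, 60G22, 62R10}

\section{Introduction}

A functional observation is often reduced to a few interpretable numbers before it is analyzed. A common choice is the time spent in each of several bands of values. In studies with wearable devices, the whole record may be replaced by the distribution of its values (Ghosal et al.\ \cite{G21}, Matabuena and Petersen \cite{MP21}).

Fraiman, Gimenez and Svarc \cite{FGS} assess a family of features by \textit{blinding}. They replace the curve by its conditional expectation given the features, and measure how much the output of a statistical procedure changes. Their dictionaries include point evaluations, local averages, occupation times and numbers of up crossings. The size of the dictionary is fixed in their theorems, and they pose the problem of letting it grow. This raises a question that precedes any estimation: what does each dictionary retain in the limit? Point evaluations and local averages retain the whole curve. Occupation times retain the occupation measure, that is, the histogram of the values with arbitrarily fine bins. How much of the curve this contains is far from clear.

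For deterministic curves the loss is large. One can speed up a rising stretch and slow down a falling stretch through the same levels without changing the histogram. Tissot-Daguette \cite{T23} studies this insensitivity to chronology. For random curves, Warren and Yor \cite{WY} and Aldous \cite{Al} describe the randomness left in a Brownian path once its local times are known, and Dumaz \cite{Du} treats the true self-repelling motion. In the other direction, Pemantle et al.\ \cite{PPPY} recover a Brownian path in dimension at least three from the occupation measure of its radial projection. We know of no published recovery theorem for general real-valued Gaussian curves, nor of a negative result for fractional ones.

We show that both behaviors occur. Above a smoothness strictly smaller than two derivatives, the histogram determines the curve up to time reversal, whatever the form of the stationary covariance (Theorem \ref{th:pos}). Below $\frac12+\sqrt2=1.914\ldots$ derivatives this fails (Theorem \ref{th:neg}). The reason is as follows. The fine structure of the histogram reveals the speeds at which each level is crossed. What remains is to tell two branches apart at levels where their speeds coincide, which amounts to recovering a function from its absolute value. Such sign retrieval problems have been studied for deterministic signals, for instance by Alaifari et al.\ \cite{ADGT}. For fractional Brownian motion we find that sign retrieval has a phase transition of its own (Theorem \ref{th:sign}).

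Several tools come from elsewhere. The use of a quadratic variation as an extra observation is familiar in filtering \cite{CKX}. Our weights at a critical exponent follow a device of Patterson \cite{Pa}. We use an elementary version of the points of intermediate density of Kolyada \cite{Ko}. The negative results adapt the truncated second moment method of multiplicative chaos \cite{Ka,Be}, with a change of covariance in place of a change of mean. The entropy exponent that arises is the one known from Toeplitz determinants \cite{FH}.

Section 2 contains the definitions. Sections 3 and 4 state the positive and the negative results, and Section 5 applies them to blinding. Section 6 lists what remains open. The proofs are collected in Section 7.

\section{Main Definitions and notation}

For $f\in C[a,b]$, the \textit{occupation measure} and the \textit{reversal} of $f$ are
$$\mu_f(A)=|\{t\in[a,b]:f(t)\in A\}|,\qquad \check f(t)=f(a+b-t),$$
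where $|\cdot|$ is Lebesgue measure. Since $\mu_{\check f}=\mu_f$, the following property is the best that can hold in general.

\begin{defn}
A random curve $X$ is \textbf{recoverable} if there is a Borel set $G\subset C[a,b]$ with $P(X\in G)=1$ such that $f,g\in G$ and $\mu_f=\mu_g$ imply $g=f$ or $g=\check f$.
\end{defn}

We consider the following model.
\begin{itemize}
\item[\textbf{H1.}] $W$ is a centered stationary Gaussian process with covariance $\int e^{i\omega t}F(d\omega)$, and the support of $F$ has a finite accumulation point.
\item[\textbf{H2.}] $X=S+W$ on $[a,b]$, where $S$ is independent of $W$ and has real analytic paths on $[a,b]$.
\end{itemize}

\begin{remark}
\textbf{H1} is a nondegeneracy condition. It holds for every nonzero continuous covariance that tends to zero at infinity. The law of $S$ is arbitrary, so $X$ need not be Gaussian or stationary.
\end{remark}

The \textit{smoothness} of $W$ is
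$$\nu=\sup\Big\{\gamma\ge0:\int|\omega|^{2\gamma}F(d\omega)<\infty\Big\}\in[0,\infty].$$
If $\nu>1$, the paths are $C^1$ and $W'$ is H\"older of every order below $\min(\nu-1,1)$. A \textit{Mat\'ern process} of smoothness $\nu$ has spectral density $c_1(c_2+\omega^2)^{-\nu-1/2}$, with $c_1,c_2>0$.

For $f\in C^1[a,b]$, the \textit{speeds} of $f$ at level $x$ are the numbers $|f'(t)|$ with $f(t)=x$, counted with multiplicity. We write $\Gamma_f(t)=(f(t),|f'(t)|)$. A \textit{double point} of $f$ is a pair $s\ne t$ with $\Gamma_f(s)=\Gamma_f(t)$.

\section{Recovery of the Curve}

Slightly more than one derivative suffices to recover the speeds, and hence the number of crossings of almost every level.

\begin{prop}\label{pr:speeds}
Assume \textbf{H1}, \textbf{H2} and $\nu>1$. There is a Borel set $G$ with $P(X\in G)=1$ such that any $f,g\in G$ with $\mu_f=\mu_g$ have the same speeds at almost every level.
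\end{prop}

Assembling the speeds into a curve requires more smoothness, but less than two derivatives.

\begin{theo}\label{th:pos}
There is an absolute constant $\epsilon>0$ such that, under \textbf{H1} and \textbf{H2}, $X$ is recoverable whenever $\nu>2-\epsilon$.
\end{theo}

Nothing is assumed about the shape of $F$. It may be singular or lacunary, and it may decay at any rate compatible with $\nu>2-\epsilon$. See Sections 7.2 and 7.3 for the proofs.

\section{Failure of Recovery}

\begin{theo}\label{th:neg}
Let $X$ be a Mat\'ern process with $0<\nu<\frac12+\sqrt2$ and $\nu\neq1$, or a fractional Brownian motion on $[0,1]$ with any Hurst index. Then $X$ is not recoverable. More precisely, every Borel set of full measure contains curves $f$ and $g\notin\{f,\check f\}$ with the same occupation measure, the same initial value and the same final value.
\end{theo}

Let $\nu_*$ be the infimum of the numbers $\gamma$ such that \textbf{H1}, \textbf{H2} and $\nu>\gamma$ imply recoverability. Theorems \ref{th:pos} and \ref{th:neg} give
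$$\tfrac12+\sqrt2\le\nu_*<2 .$$

In Theorem \ref{th:neg}, $g$ is obtained by running a segment of $f$ backwards. For a fractional process, past and future are correlated at all scales, so a cut at an ordinary time leaves a trace. We cut at exceptional times where the relevant correlation is absent. If $H$ is the fractional part of $\nu$, removing it costs an entropy of $\frac12(H-\frac12)^2$ per logarithmic scale. For $1<\nu<2$ the double points supply $1-H$, and the two quantities are equal at $H=\sqrt2-\frac12$. The same competition governs sign retrieval.

\begin{theo}\label{th:sign}
Let $B$ be a fractional Brownian motion on $[0,1]$ with Hurst index $H$.
\begin{itemize}
\item[(a)] If $H>1-\epsilon$, there is a Borel set of full measure on which $|f|=|g|$ implies $g=f$ or $g=-f$.
\item[(b)] If $H<\sqrt2-\frac12$, there is no such set.
\end{itemize}
\end{theo}

Part (a) is proved in Section 7.3. Theorem \ref{th:neg} and part (b) are proved in Section 7.4.

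\section{Classification, Principal Components and Regression}

Take nested partitions of $\R$ into $p$ intervals, $p\ge1$, that generate the Borel sets. Let $\mathbf f_p(X)$ be the vector of occupation times of the $p$-th partition. We add one binary feature to fix the direction of time, and form the blinded process of \cite{FGS},
$$Z_p=E\big(X\,\big|\,\mathbf f_p(X),\ \sgn(X(b)-X(a))\big).$$
Norms in this section are those of $L^2[a,b]$.

\begin{cor}\label{co}
Under the hypotheses of Theorem \ref{th:pos}, if $E\|X\|^2<\infty$, then $\|Z_p-X\|\to0$ almost surely and in mean square. Under those of Theorem \ref{th:neg}, $\inf_pE\|Z_p-X\|^2>0$.
\end{cor}

The objective functions of \cite{FGS} for principal components and for both linear models are bounded by a multiple of $E\|Z_p-X\|^2$. In the first case they therefore all tend to zero. So does their classification objective, the probability that $X$ and $Z_p$ fall in different groups, provided that $X$ almost surely avoids the boundaries of the groups. In the second case no number of bands reproduces the curve.

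\section{Concluding Remarks}

For smooth Gaussian curves, occupation times and one bit carry as much information as all point evaluations together. For rougher curves they do not.

We have not determined $\nu_*$ exactly, and the constant $\epsilon$ given by our proof is small. We conjecture that $\nu_*=\frac12+\sqrt2$ and that the sign retrieval threshold is $\sqrt2-\frac12$. The case $\nu=1$ is left out because the covariance used in Section 7.4 degenerates there. Finally, the results concern exact occupation times. They give no rate in Corollary \ref{co} and no stability under measurement error.

\section{Proofs}

\subsection{Preliminaries}

We work on a standard probability space. The image under $X$ of an event of probability one contains a Borel set of full measure. For the positive results it is thus enough to compare two realizations $f,g$ taken from such an event. Almost sure statements are proved conditionally on $S$.

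After a change of time unit, the accumulation point in \textbf{H1} lies in $(-1,1)$. Write $W=\sum_{i\ge0}W_i$, where the independent processes $W_i$ carry the frequency bands
$$\Omega_0=\{|\omega|\le1\},\qquad \Omega_i=\{2^{i-1}<|\omega|\le2^i\}.$$
A nonzero exponential polynomial cannot vanish on a set with an accumulation point. Hence any finite family of distinct variables $W_0^{(k)}(t)$ has a nonsingular covariance matrix. The same then holds for $W$ and the derivatives that it has.

\begin{lem}\label{le:gen}
If $\nu>1$, then almost surely:
\begin{itemize}
\item[(a)] $X'\ne0$ almost everywhere, and $X(a),X(b)$ are distinct and are not critical values;
\item[(b)] no double point involves $a$ or $b$, and at almost every level the speeds are distinct.
\end{itemize}
If $\nu>3/2$, then moreover:
\begin{itemize}
\item[(c)] $\Gamma_X$ takes no value three times, and the speed at every double point is nonzero.
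\end{itemize}
\end{lem}

\begin{proof}
We use Bulinskaya's argument \cite{AW}. Consider a Gaussian field with $k$ parameters and a nonsingular covariance matrix at each point. If its components are H\"older with exponents whose sum exceeds $k$, it almost surely has no zero. Indeed, one covers a compact set by $O(\delta^{-k})$ cubes of side $\delta$ and uses the bounded densities at their centers.

For (a), apply this to $t\mapsto(X(t)-X(a),X'(t))$, $t\neq a$, and similarly at $b$. The rest of (a) follows from nondegeneracy and Fubini's theorem. For (b), apply it to $t\mapsto(X(t)-X(s),X'(t)\pm X'(s))$ with $s$ fixed. By Fubini's theorem, the times involved in double points form a null set, whose image under $X$ is null. For (c), $X'$ is H\"older of some order $\gamma>1/2$. A triple value involves three parameters and exponents with sum $2+2\gamma$. A double point of zero speed involves two parameters and exponents with sum $1+2\gamma$.
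\end{proof}

Call a level \textit{regular} for $f$ if it is not a critical value and differs from $f(a)$ and $f(b)$. Regular levels form an open set with null complement. Near a regular level, $f$ has finitely many inverse branches $u_i$. Put $w_i=|u_i'|$, the reciprocal speeds. By Lemma \ref{le:gen}(a), $\mu_f$ is absolutely continuous, and its density at regular levels is the continuous function $\sum_iw_i$.

\subsection{Proof of Proposition \ref{pr:speeds}}

Let $\lambda_n=\int\omega^{2n}F(d\omega)$. There are three cases.

\subsubsection*{Case 1: some $\lambda_n$ is infinite}

Let $N\ge1$ be the largest integer with $\lambda_N<\infty$. The weak derivative $U=X^{(N)}$ belongs almost surely to $L^4[a,b]$. Put $\sigma^2(y)=E(W^{(N)}(y)-W^{(N)}(0))^2$. This function is bounded, and Fatou's lemma gives $\sigma^2(y)/y^2\to\infty$ as $y\to0$.

\medskip\noindent\textit{Step 1: a quadratic variation adapted to $F$.}
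Let $\alpha=\sup\{\gamma:\int_0^1\sigma^2(y)y^{-1-\gamma}dy<\infty\}\in[0,2]$, and set
$$K_n(y)=D_n^{-1}\min\big(|y|^{-1-\alpha-1/n},\,A_n|y|^{-1-\alpha+1/n}\big),$$
where $D_n$ makes $\int\sigma^2K_n=1$. By the definition of $\alpha$, $D_n$ is finite and tends to infinity with $A_n$. Choose $A_n$ so that $D_n\ge n^2$. Then $\int_{|y|>\delta}K_n\to0$ for each $\delta>0$. Since $y^2=o(\sigma^2(y))$, we obtain
\begin{equation}\label{K}
\int\sigma^2K_n=1,\qquad \int\min(y^2,1)K_n(y)\,dy\to0,\qquad \frac{K_n(vy)}{K_n(y)}\to|v|^{-1-\alpha}.
\end{equation}
The last limit is uniform in $y\ne0$ and locally uniform in $v\ne0$. These properties persist if each $K_n$ is replaced by a convex combination of $K_n,K_{n+1},\dots$

For a compact interval $T$ put
$$\En^T(\phi,\psi)=\iint_{T^2}(\phi(x)-\phi(y))(\psi(x)-\psi(y))K_n(x-y)\,dx\,dy .$$
We write $[\phi,\psi]=e$, with $e$ continuous, if $\En^T(\phi,\psi)\to\int_Te$ for every subinterval $T$ of the domain. We abbreviate $[\phi]=[\phi,\phi]$.

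Suppose that $[\phi]$ and $[\psi]$ exist. If $T$ is cut into intervals $T_i$, the absolute contribution of $T^2\setminus\bigcup T_i^2$ tends to zero, by the Cauchy--Schwarz inequality. Therefore inserting a continuous weight $c(x,y)$ in the integral multiplies the bracket by $c(x,x)$. By monotonicity and Cauchy--Schwarz, it is also enough to check the definition on intervals with endpoints in a countable dense set. With (\ref{K}) we get two rules, for functions whose brackets exist.
\begin{itemize}
\item[(R1)] If $u$ is a $C^1$ diffeomorphism, then $[\phi\circ u,\psi\circ u]=|u'|^\alpha\,[\phi,\psi]\circ u$.
\item[(R2)] If $\phi(x)-\phi(y)=\sum_ic_i(x,y)(\phi_i(x)-\phi_i(y))+R(x,y)$, with $c_i$ continuous and $\int R(x+y,x)^2dx\le Cy^2$, then $[\phi](x)=\sum_{i,j}c_i(x,x)c_j(x,x)[\phi_i,\phi_j](x)$.
\end{itemize}
In particular, Lipschitz functions have zero bracket.

\medskip\noindent\textit{Step 2: we may assume that $[U]=1$ almost surely.}
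By (R2) we can ignore $S$. The variable $Y_n=\En^T(W^{(N)},W^{(N)})$ is bounded in $L^2$, its mean tends to $|T|$, and $Y_n-EY_n$ lies in the second Wiener chaos. Let $\zeta$ be a linear functional of $W$ that involves only bounded frequencies. Then $e(t)=E\,\zeta W^{(N)}(t)$ is Lipschitz, so $\Cov(Y_n,\zeta^2)=2\En^T(e,e)\to0$. The variables $\zeta^2-E\zeta^2$ span a dense subspace of the second chaos. Hence $Y_n\to|T|$ weakly in $L^2$.

Apply Mazur's lemma in a weighted direct sum of copies of $L^2$, indexed by countably many intervals $T$. After passing to convex combinations of the kernels and to a subsequence, all these limits hold almost surely.

\medskip\noindent\textit{Step 3: different branches are orthogonal.}
Let $T,T'$ be disjoint compact intervals with rational endpoints, such that $e(T)\cap e(T')=\emptyset$ for some smooth $e$ in the Cameron--Martin space of $W$. Any two distinct interior times $t,t'$ have such neighborhoods: take $e=\Cov(W_0(\cdot),W_0(t)-W_0(t'))$.

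Let $O$ be the open set of $f\in C^1$ with $f'\ne0$ on $T\cup T'$ and $f(T)\subset\operatorname{int}f(T')$. For $f\in O$ define $\theta_f:T\to T'$ by $f\circ\theta_f=f$, and put
$$R_n(f)=\En^T\big(f^{(N)},f^{(N)}\circ\theta_f\big).$$
On $\{X\in O\}$ the sequence $R_n(X)$ is bounded, by (R1). Divide it by $1+\sup_n|R_n(X)|$, extract a weakly convergent subsequence, and use Mazur's lemma again. We may then assume that $R_n(X)$ converges almost surely on $\{X\in O\}$, for all pairs $T,T'$. We claim that the limit is zero.

Write $X=f+\zeta e$, with $\zeta$ normal and independent of $f$. Fix a typical $f$, and put $f_z=f+ze$ and $V=f^{(N)}$. Let $\chi$ be a smooth function with compact support in $\{z:f_z\in O\}$. For fixed $t\in T$, the map $z\mapsto\theta_{f_z}(t)$ has the inverse
$$t'\mapsto L(t,t')=\frac{f(t)-f(t')}{e(t')-e(t)},\qquad\text{with}\qquad \partial_{t'}L=-\frac{f'(t')+L\,e'(t')}{e(t')-e(t)} .$$
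Both $L$ and $\partial_{t'}L$ are Lipschitz in $t$, uniformly in $t'$. Hence
$$\bar V(t):=\int\chi(z)V(\theta_{f_z}(t))\,dz=\int_{T'}V(t')\chi(L(t,t'))\,|\partial_{t'}L(t,t')|\,dt'$$
is Lipschitz. The maps $\theta_{f_z}$ are uniformly bi-Lipschitz on the support of $\chi$. So $R_n(f_z)$ is uniformly bounded there, and the terms that contain $e^{(N)}$ tend to zero uniformly. It follows that
$$\int\chi(z)R_n(f_z)\,dz=\En^T(V,\bar V)+o(1)\to0 .$$
By dominated convergence, $\lim_nR_n(f_z)=0$ for almost every $z$ with $f_z\in O$. This proves the claim. By (R1), almost surely, near every regular level,
\begin{equation}\label{orth}
[U\circ u_i]=w_i^\alpha,\qquad [U\circ u_i,U\circ u_j]=0\quad(i\ne j).
\end{equation}

\noindent\textit{Step 4: iteration.}
Let $\ell_s=\sum_iw_i^s$, where $w_i=1/|X'\circ u_i|$. If $N\ge2$, differentiation gives
$$\ell_s^{(N-1)}=\sum_i\pm s\,w_i^{s+N}\;U\circ u_i+r .$$
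The coefficients and $r$ are smooth functions of the $X^{(k)}\circ u_i$, $1\le k<N$, so their derivatives are in $L^4$. By H\"older's inequality (R2) applies. If $N=1$, it applies directly by the mean value theorem. In both cases (\ref{orth}) gives
$$\big[\ell_s^{(N-1)}\big]=s^2\,\ell_{2s+2N+\alpha}.$$
If $\mu_f=\mu_g$, then $f$ and $g$ have the same $\ell_1$ near any level that is regular for both. By induction they have the same $\ell_s$ along a sequence $s\to\infty$. These power sums determine the largest $w_i$ and its multiplicity, then the next largest, and so on.

\subsubsection*{Case 2: all $\lambda_n$ are finite, and $(\sqrt{\lambda_n}/n!)^{1/n}$ is unbounded}

The paths are $C^\infty$. Put $m_n=\max_{1\le k\le n}(\sqrt{\lambda_{k+1}}/(k+1)!)^{1/k}$, which increases to infinity. For a smooth function $\phi$ define
$$\ty(\phi,t)=\limsup_n\frac1{m_n}\left|\frac{\phi^{(n+1)}(t)}{(n+1)!}\right|^{1/n}.$$
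Analytic functions have type zero. A finite sum of functions with distinct types has the largest of these types. For fixed $t$, the Borel--Cantelli lemma gives $|W^{(n+1)}(t)/\sqrt{\lambda_{n+1}}|^{1/n}\to1$. The maximum in $m_n$ is attained at $k=n$ infinitely often. Thus, almost surely, $\ty(X,t)=1$ for almost every $t$.

Next, let $v=\phi'(t)\ne0$ and $\ty(\phi,t)<\infty$. We show that
\begin{equation}\label{inv}
\ty(\phi^{-1},\phi(t))=\ty(\phi,t)/|v| .
\end{equation}
Write the Taylor series of $\phi(t+y)-\phi(t)$ as $vy(1+\sum_{k\ge1}c_ky^k)$. Take $\gamma>\ty(\phi,t)$ and $r_n=1/(\gamma m_n)$. Then $\delta_n=\sum_{k\le n}|c_k|r_n^k\to0$, since each term tends to zero and is dominated by the summable sequence $|c_k|(\gamma m_k)^{-k}$. By Lagrange's formula, the Taylor coefficient of order $n+1$ of $\phi^{-1}$ is the coefficient of $y^n$ in
$$\frac{v^{-n-1}}{n+1}\Big(1+\sum_{k\le n}c_ky^k\Big)^{-n-1}.$$
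Cauchy's estimate bounds it by $|v|^{-n-1}r_n^{-n}(1-\delta_n)^{-n-1}$. This gives one inequality in (\ref{inv}), and exchanging $\phi$ and $\phi^{-1}$ gives the other.

Hence $\ty(u_i,x)=w_i(x)$ for every branch, at almost every level $x$. Suppose that $\mu_f=\mu_g$. By Lemma \ref{le:gen}(b), almost every level lies in an interval of regular levels on which the reciprocal speeds of $f$ and $g$ are strictly ordered, $w_1>w_2>\cdots$ and $\tilde w_1>\tilde w_2>\cdots$. There $\sum w_i=\sum\tilde w_j$. Take primitives, recalling that $\pm u_i$ is a primitive of $w_i$, and compare types. We get $w_1=\tilde w_1$ almost everywhere, hence everywhere on the interval. Cancel this term and repeat. All terms are positive, so the two lists end together.

\subsubsection*{Case 3: $(\sqrt{\lambda_n}/n!)^{1/n}$ is bounded}

Since $E\sup_{[a,b]}|W^{(n)}|\le C(\sqrt{\lambda_n}+\sqrt{\lambda_{n+1}})$, the paths are analytic. The density of $\mu_f$ is analytic at regular levels and unbounded near critical values. By Lemma \ref{le:gen}(a), it has bounded jumps exactly at $f(a)$ and $f(b)$. So if $\mu_f=\mu_g$, then $f(a)=g(a)$ after possibly reversing $g$.

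Continue the density analytically across $f(a)$ from above and from below. The first continuation minus the second is $u'$, where $u$ is the local inverse of $f$ with $u(f(a))=a$. Thus $f$ and $g$ have the same local inverse, and $f=g$ by analyticity. \qed

\subsection{Proofs of Theorem \ref{th:pos} and Theorem \ref{th:sign}(a)}

Let $\nu>2-\epsilon$, where $\epsilon\le1/10$ will be chosen later. Then $X'$ is H\"older of some order larger than $1-\epsilon\ge0.9$. Put
$$b_i=\int_{\Omega_i}\omega^4F(d\omega)=O(4^{\epsilon i}),\qquad \rho_j^2=\sum_{i\ge0}b_i2^{-|i-j|}\ge b_02^{-j}>0 .$$
Let $W_{\le j}=\sum_{i\le j}W_i$ and $X_{\le j}=S+W_{\le j}$. The inequality $\|\phi\|_\infty^2\le C\|\phi\|_2(\|\phi\|_2+\|\phi'\|_2)$ gives $E\sup_{[a,b]}|W_{\le j}'''|^2=O(8^j4^{\epsilon j})$. Hence, almost surely,
\begin{equation}\label{third}
\sup_{[a,b]}|W_{\le j}'''|=O(4^j).
\end{equation}
The deviation of $W'$ from a straight line at scale $2^{-j}$ is measured by
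$$e_j(s)^2=8^j\int_{|y|\le2^{-j}}\big(W'(s+y)-W'(s)-yW_{\le j}''(s)\big)^2dy .$$

\begin{lem}\label{le:dev}
There is an absolute constant $C_0$ such that, almost surely, $\sum_{j=1}^ne_j(s)^2/\rho_j^2\le C_0n$ for all large $n$ and all $s\in[a,b]$.
\end{lem}

\begin{proof}
For $|y|\le2^{-j}$ and $\omega\in\Omega_k$,
$$2^j\,|\omega|\,\big|e^{i\omega y}-1-i\omega y1_{\{k\le j\}}\big|\le4\omega^2\,2^{-|k-j|}.$$
Hence $Ee_j(s)^2\le32\rho_j^2$. Moreover, a Cameron--Martin shift whose component in $\Omega_k$ has norm $h_k$ changes $e_j(s)$ by at most
$$6\sum_k2^{-|k-j|}\sqrt{b_k}\,h_k\le6\rho_j\sum_k2^{-|k-j|/2}h_k .$$
By Young's inequality, the seminorm $(\sum_{j\le n}e_j(s)^2/\rho_j^2)^{1/2}$ is Lipschitz along the Cameron--Martin space with an absolute constant. By Gaussian concentration, it exceeds a suitable absolute multiple of $\sqrt n$ with probability at most $e^{-10n}$. Take a union bound over a grid of mesh $2^{-6n}$ and apply the Borel--Cantelli lemma. Between grid points, each $e_j$ with $j\le n$ changes by $O(4^{-n})$, by (\ref{third}) and the H\"older continuity of $W'$. This is negligible, because $\rho_j^2\ge b_02^{-n}$.
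\end{proof}

As a function of the level, the difference between the speeds of two branches has at scale $2^{-j}$ a slope proportional to
$$v_j(s,t)=X_{\le j}''(s)-X_{\le j}''(t).$$
The key point is that this slope cannot remain of order $\rho_j$ at any double point.

\begin{lem}\label{le:slow}
For every $C_1\ge1$ there is $\epsilon>0$, depending only on $C_1$, with the following property. If $\nu>2-\epsilon$, then almost surely no double point $(s,t)$ satisfies $\sum_{j=1}^nv_j(s,t)^2/\rho_j^2\le C_1n$ for all large $n$.
\end{lem}

\begin{proof}
Let $\tau=(t-s)/2$. The variables $v_0$ and $v_i-v_{i-1}$, $i\ge1$, are independent and normal, with variances
$$b_i(\tau)=4\int_{\Omega_i}\omega^4\sin^2(\omega\tau)F(d\omega).$$

\noindent\textit{Step 1: resonant lags are rare.}
Let $m_0\ge1$ be an integer. Call $j\in\{1,\dots,n\}$ \textit{resonant} for $\tau$ if
$$b_i>4^{m_0}2^{|i-j|/4}\,b_i(\tau)\quad\text{for some }1\le i\le n .$$
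We claim that there are absolute constants $m_0$ and $c>0$ such that, in any bounded interval, the lags with more than $n/8$ resonant indices have measure $O(e^{-cn})$.

For $b_i>0$ put $\psi_i(\tau)=(b_i(\tau)/b_i)^{1/2}$, which is $2^{i+1}$-Lipschitz. If $\psi_i(\tau)<u$, then $|\sin\omega\tau|<u$ on at least three quarters of the mass of $\omega^4F(d\omega)$ in $\Omega_i$. By Fubini's theorem, $\{\psi_i<u\}$ has relative measure at most $Cu$ in every interval of length $2^{-i}$, with $C$ absolute.

Let $E(i,m)$ be the union of the dyadic intervals of length $2^{-i-m}$ that meet $\{\psi_i<2^{-m}\}$. On this set $\psi_i<3\cdot2^{-m}$. So it has relative measure at most $3C2^{-m}$ in each dyadic interval of length $2^{-i}$. Consequently, if the intervals $[i_k,i_k+m_k]$ are disjoint, then $\bigcap_kE(i_k,m_k)$ has relative measure at most $\prod_k3C2^{-m_k}$ in each unit dyadic interval.

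If $j$ is resonant because of $i$, then $\tau\in E(i,m)$ for $m=m_0+\lfloor|i-j|/8\rfloor$, and $j\in[i-8m,i+8m]$. Suppose that more than $n/8$ indices are resonant. Vitali's covering lemma selects disjoint intervals of this kind with $3\sum(16m_k+1)\ge n/8$, so that $\sum m_k\ge n/408$. Summing over all such families bounds the relative measure of these lags by
$$2^{-n/816}\Big(1+3C\sum_{m\ge m_0}2^{-m/2}\Big)^n .$$
For $m_0$ large this proves the claim.

\medskip\noindent\textit{Step 2: a small ball estimate.}
Restrict $(s,t)$ to a compact set $D$ off the diagonal. On $D$, $b_0(\tau)$ is bounded below. We show that there is $\eta>0$, depending only on $C_1$, such that for $\epsilon\le\eta/2$ and $n$ large,
\begin{equation}\label{ball}
P\Big(\sum_{j=1}^nv_j^2/\rho_j^2\le2C_1n\Big)\le e^{-\eta n/4}
\end{equation}
whenever $\tau$ has at most $n/8$ resonant indices.

Take $\eta\le1/240$ and $\lambda=\eta/(4C_1)$. Define
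$$q_0=b_0(\tau),\qquad p_j=q_{j-1}+b_j(\tau),\qquad q_j=\frac{p_j}{1+\lambda p_j/\rho_j^2},$$
and the nonnegative numbers $a_j=\log(p_j/q_{j-1})$ and $g_j=\log(p_j/q_j)$. Integrating the normal variables one at a time gives
$$E\exp\Big(-\frac\lambda2\sum_{j=1}^nv_j^2/\rho_j^2\Big)\le\exp\Big(-\frac12\sum_{j=1}^ng_j\Big).$$
There is equality when $S=0$, and a nonzero mean can only decrease the left side. By Markov's inequality, (\ref{ball}) follows if $\sum g_j\ge\eta n$.

Suppose instead that $\sum g_j<\eta n$. Then $p_j\ge q_0e^{-\eta n}$ for all $j\le n$. Since $q_n\le4\sum_{i\le n}b_i=O(4^{\epsilon n})$, for large $n$ we also have
$$\sum a_j=\sum g_j+\log(q_n/q_0)\le2\eta n .$$
By the discrete maximal inequality, at most $n/4$ indices lie in an interval on which the average of $a_i+g_i$ exceeds $24\eta$. Choose $j\in[n/4,3n/4]$ that is neither one of these nor resonant. From $g_j\le24\eta$ we get $\lambda p_j/\rho_j^2\le48\eta$, that is,
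\begin{equation}\label{pj}
p_j\le192\,C_1\rho_j^2 .
\end{equation}
For $1\le i\le n$ put $y=24\eta(1+|i-j|)$. Then $a_i\le y$. Also $p_i\le e^yp_j$, because $\log(p_{k+1}/p_k)=a_{k+1}-g_k$. Therefore
$$b_i(\tau)=p_i(1-e^{-a_i})\le ye^yp_j\le C\eta\,2^{|i-j|/4}p_j .$$
Use that $j$ is not resonant, and bound the terms $i=0$ and $i>n$ of $\rho_j^2$ separately. We obtain
$$\rho_j^2\le C'4^{m_0}\eta\,p_j+O(2^{-n/4}4^{\epsilon n})=\big(C'4^{m_0}\eta+o(1)\big)p_j ,$$
with $C'$ absolute. For $\eta$ small this contradicts (\ref{pj}), which proves (\ref{ball}).

\medskip\noindent\textit{Step 3: a first moment bound.}
Let $\delta=2^{-6n}$, and fix a sign. Let $B_n$ be the set of $(s,t)\in D$ with
$$|X(s)-X(t)|\le n\delta,\qquad |X'(s)\pm X'(t)|\le\delta^{1-\epsilon},\qquad \sum_{j=1}^nv_j^2/\rho_j^2\le2C_1n .$$
Given $v_0$ and all $W_i$ with $i\ge1$, the pair $(X(s)-X(t),X'(s)\pm X'(t))$ has a density bounded uniformly on $D$, by the nondegeneracy of $W_0$. Steps 1 and 2 therefore give
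$$E|B_n|=O\big(n\delta^{2-\epsilon}(e^{-cn}+e^{-\eta n/4})\big)=o(\delta^2),$$
if $\epsilon$ is small in terms of $c$ and $\eta$. By Fatou's lemma, $\liminf|B_n|/\delta^2=0$ almost surely.

On the other hand, suppose that a double point as in the statement is interior to $D$. By (\ref{third}) and H\"older continuity, for one of the two signs and all large $n$, the square of side $\delta$ around it lies in $B_n$. This is impossible. Countably many sets $D$ cover all double points.
\end{proof}

\begin{lem}\label{le:den}
Let $\sigma:J\to\{-1,1\}$ be measurable and not almost everywhere constant on an open interval $J$. There is $x\in J$ such that, for all small $h>0$ and all $v,\tilde v\in\R$,
$$h^{-3}\int_{|y|\le h}\big(\tilde v-\sigma(x+y)v\big)^2y^2\,dy\ge v^2/768 .$$
\end{lem}

\begin{proof}
By sliding a short interval between density points of the two values, we find a compact interval $I_0\subset J$ on which $\sigma$ has mean zero. An interval with mean zero contains another of half the length, found by sliding from its left half to its right half. Let $x$ be the common point of the resulting nested intervals. For small $h$, $[x-h,x+h]$ contains one of them of length at least $h/2$. So each value of $\sigma$ is taken there on a set of measure at least $h/4$. On such a set $\int y^2dy\ge(h/4)^3/12$. Finally, $\max(|\tilde v-v|,|\tilde v+v|)\ge|v|$.
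\end{proof}

\begin{proof}[Proof of Theorem \ref{th:pos}]
Take $\epsilon$ from Lemma \ref{le:slow}, with $C_1=20000\,C_0+1$. Let $f,g$ be realizations with all the almost sure properties above and with $\mu_f=\mu_g$. This measure is absolutely continuous, so the preimage of a set of levels of full measure is dense. By Proposition \ref{pr:speeds}, $\Gamma_f$ and $\Gamma_g$ have the same image $\Gamma$.

Suppose that a point of $\Gamma$ has two preimages under $\Gamma_f$. By Lemma \ref{le:gen}, near this point $\Gamma$ is the union of the graphs of two continuous speed functions, which differ at almost every level. So the point also has exactly two preimages under $\Gamma_g$. Let $\Delta_f$ and $\Delta_g$ be the differences of the two speed functions of $f$ and of $g$, on a small open interval of levels. Then $|\Delta_f|=|\Delta_g|$. We claim that $\sigma=\Delta_g/\Delta_f$ is almost everywhere constant.

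If it is not, take $x$ from Lemma \ref{le:den}. Then $\Delta_f(x)=0$, since $\sigma$ is locally constant where $\Delta_f\ne0$. So level $x$ carries a double point $(s,t)$ of $f$ and a double point $(\tilde s,\tilde t)$ of $g$, with a common speed $c>0$. The inverse branch $u$ through $s$ satisfies $u(x+cy)=s\pm y+O(|y|^{1.9})$, where $\pm$ is the sign of $f'(s)$. Hence
$$|f'(u(x+cy))|=\pm f'(s\pm y)+O(|y|^{1.7}).$$
The same holds at $t$, and the trend is smooth. With $v_j=v_j(s,t)$ we get
$$8^j\int_{|y|\le2^{-j}}\big(\Delta_f(x+cy)-v_jy\big)^2dy\le3e_j(s)^2+3e_j(t)^2+O(2^{-1.4j}).$$
The analogous bound holds for $g$, whose quantities we mark with a tilde. The inequality of Lemma \ref{le:den} is unchanged if $\sigma(x+y)$ is replaced by $\sigma(x+cy)$. Since $\Delta_g=\sigma\Delta_f$, it gives, for large $j$,
$$v_j^2/768\le6\big(e_j(s)^2+e_j(t)^2+\tilde e_j(\tilde s)^2+\tilde e_j(\tilde t)^2\big)+O(2^{-1.4j}).$$
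Divide by $\rho_j^2\ge b_02^{-j}$ and sum. Lemma \ref{le:dev} yields $\sum_{j\le n}v_j^2/\rho_j^2\le C_1n$ for all large $n$, contrary to Lemma \ref{le:slow}. This proves the claim. Thus the two speed functions of $f$ coincide locally with those of $g$.

Define a bijection $\theta$ of $[a,b]$ by $\Gamma_g=\Gamma_f\circ\theta$, matching equal speed functions at double points. It is continuous at double points by the claim, and elsewhere by compactness. So $\theta$ is monotone. From $g=f\circ\theta$ and $|g'|=|f'|\circ\theta$ we get $|\theta'|=1$ wherever $g'\ne0$, that is, almost everywhere. By monotonicity, $|\theta(t)-\theta(s)|\ge|t-s|$ for all $s,t$. Since $\theta$ maps $[a,b]$ to itself, it is the identity or the reversal.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sign}(a)]
Let $W$ be Mat\'ern with $\nu=1+H$, and put $v_j(s)=W_{\le j}''(s)$. Lemma \ref{le:slow} holds for the zeros of $W'$ in place of the double points. Indeed, the variances are now the $b_i$, so no index is resonant. In Step 3, the expected length is $O(\delta^{1-\epsilon}e^{-\eta n/4})=o(\delta)$.

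Let $f,g$ be two typical realizations of $W'$ with $|f|=|g|$. If $g/f$ is not almost everywhere constant, the point $x$ of Lemma \ref{le:den} is a common zero. There $v_j(x)^2/768\le2e_j(x)^2+2\tilde e_j(x)^2$ for large $j$, which is impossible by Lemmas \ref{le:dev} and \ref{le:slow}.

On each interval $[a,1]$ with $a>0$, the law of $B$ is equivalent to that of a multiple of $W'$. This follows from the equivalence recalled at the start of Section 7.4, since the constants on $[a,1]$ are Cameron--Martin shifts of $B$. Let $a\to0$ along a sequence.
\end{proof}

\subsection{Proofs of Theorem \ref{th:neg} and Theorem \ref{th:sign}(b)}

We use the Feldman--H\'ajek theorem \cite{Bo}: two centered Gaussian laws are equivalent if and only if their covariance forms define equivalent norms and differ by a Hilbert--Schmidt form.

Rescale so that $[a,b]=[0,1]$. Put
$$k=\lceil\nu\rceil\in\{1,2\},\qquad H=\nu-k+1,\qquad d=H-\tfrac12,\qquad \beta=\sin\pi d,\qquad \kappa=d^2/2 .$$
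Note that $|\beta|<1$. Let $\xi$ be a white noise on $\R$, and $\Lambda$ the Fourier multiplier $|\omega|^{-d}$. Then $B(t)=\xi(\Lambda1_{[0,t]})$ is a multiple of fractional Brownian motion. For a bounded interval $T$, let $\mathcal V(T)$ be the completion of the step functions on $T$ in the norm $\|\Lambda g\|_2$. We need two facts.
\begin{itemize}
\item[(F1)] Multiplication by the indicator of an interval is bounded on $\mathcal V(T)$. This is classical for Sobolev spaces of order in $(-\frac12,\frac12)$.
\item[(F2)] If a set $E$ is at positive distance from $T$, the map $g\mapsto1_E\Lambda g$ is Hilbert--Schmidt from $\mathcal V(T)$ to $L^2$. If $T,T'$ are at positive distance, the form $\langle\Lambda g,\Lambda g'\rangle$ is Hilbert--Schmidt on $\mathcal V(T)\times\mathcal V(T')$.
\end{itemize}
For (F2), the kernels of $\Lambda$ and $\Lambda^2$ are, away from the origin, multiples of the smooth functions $|y|^{d-1}$ and $|y|^{2d-1}$. In particular $|\Lambda g(y)|\le C(1+|y|)^{d-1}\|\Lambda g\|_2$ on $E$, and this bound is square integrable.

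Let $\zeta_0,\zeta_1$ be standard normal, independent of each other and of $\xi$. We may replace the Mat\'ern process by
$$X(t)=\zeta_0+B(t)\quad(k=1),\qquad X(t)=\zeta_0+\zeta_1t+\int_0^tB(y)\,dy\quad(k=2),$$
because the two laws are equivalent after multiplication by a constant. Indeed, the difference of the spectral densities of the $k$-th derivatives is then integrable against $(1+|\omega|)^{2d}$, while $|\hat g(\omega)|\le C(1+|\omega|)^d\|\Lambda g\|_2$ on $\mathcal V([0,1])$. So the two covariance forms, which are both nondegenerate, differ by a trace class form. The variable $\zeta_0$ plays no role below, so the proof covers fractional Brownian motion too. We write $P$ for the law of $(\zeta_0,\zeta_1,\xi)$.

\medskip\noindent\textit{Step 1: a covariance that separates past and future.}
Let $\mathsf H$ be the Hilbert transform, with multiplier $-i\sgn\omega$. Let $\mathsf S$ be multiplication by $\sgn(\cdot-s)$, and put
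$$C_s=\frac\beta2(\mathsf H\mathsf S-\mathsf S\mathsf H).$$
This self-adjoint operator has norm at most $|\beta|$. Its kernel is $-\beta/(\pi|y-y'|)$ when $y,y'$ lie on opposite sides of $s$, and zero otherwise. If $g_1$ is supported to the left of $s$ and $g_2$ to the right, then
\begin{equation}\label{sep}
\langle\Lambda g_1,(I+C_s)\Lambda g_2\rangle=0 .
\end{equation}
To see this, note that $I+C_s=\mathsf T^*\mathsf T$ with $\mathsf T=\cos\frac{\pi d}2-\sin\frac{\pi d}2\,\mathsf S\mathsf H$. Moreover
$$\mathsf T\Lambda g=1_{(s,\infty)}\Lambda_+g+1_{(-\infty,s)}\Lambda_-g ,$$
where $\Lambda_\pm$ has multiplier $(\mp i\omega)^{-d}$. These are the one-sided fractional integrals or derivatives: $\Lambda_+$ preserves support in $(-\infty,s]$, and $\Lambda_-$ preserves support in $[s,\infty)$. So $\mathsf T\Lambda g_1$ and $\mathsf T\Lambda g_2$ live on opposite sides of $s$, which proves (\ref{sep}).

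Let $z=(s,t)$ range over $D=[0.2,0.3]\times[0.7,0.8]$. For $n\ge0$ put $r_n=e^{-n}/10$ and $I_n(s)=[s-r_n,s+r_n]$. Define
$$C_{s,n}=1_{I_n(s)}C_s1_{I_n(s)},\qquad \mathsf Rg(y)=(-1)^kg(s+t-y),\qquad C_{z,n}=\tfrac12(I-\mathsf R)C_{s,n}(I-\mathsf R).$$
The map $(I-\mathsf R)/\sqrt2$ is an isometry on $L^2(I_0(s))$, and it carries $C_{s,n}$ to $C_{z,n}$ for every $n$.

Let $Q_{z,n}$ be the Gaussian law obtained from $P$ by giving $\xi$ the covariance $I+C_{z,n}$, and let $Q_z=Q_{z,0}$. All variances stay within the factors $1\pm|\beta|$ of their values under $P$. Put
$$N_z=X(s)-X(t)\quad(k=1),\qquad N_z=\big(X(s)-X(t),\,X'(s)+X'(t)\big)\quad(k=2).$$
Let $Q_z^0$ be the law of $X$ under $Q_z$ given $N_z=0$.

\medskip\noindent\textit{Step 2: reversing the segment $[s,t]$ preserves the null sets of $Q_z^0$.}
Let $\mathsf J$ be the linear involution on paths that keeps the $k$ initial values and replaces the distribution $X^{(k)}$ by $\mathsf RX^{(k)}$ on $[s,t]$. On $\{N_z=0\}$ it is exactly the reversal of the segment, and it maps this subspace onto itself. Conditioning two equivalent centered Gaussian laws on $N_z=0$ preserves their equivalence, since the covariances change by finite rank and the quotient norms are equivalent. So it suffices to show that $\mathsf J$ maps the law of $X$ under $Q_z$ to an equivalent law.

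Let $u=(s+t)/2$. By (F1), a test function in $\mathcal V([u-1,u+1])$ splits boundedly as
$$g_0+(I-\mathsf R)g_1+(I-\mathsf R)g_2,\qquad \mathsf Rg_0=g_0,\quad g_1\in\mathcal V([u-1,s]),\quad g_2\in\mathcal V([s,u]).$$
The map $\mathsf J$ changes the sign of the last term only, so the two covariance norms are equivalent. The first term is uncorrelated with the others, because $\mathsf R$ commutes with $\Lambda$ and $C_{z,0}$. Half the covariance between the other two terms is
$$\langle\Lambda g_1,(I-\mathsf R)\Lambda g_2\rangle+\langle(I-\mathsf R)\Lambda g_1,C_{s,0}(I-\mathsf R)\Lambda g_2\rangle ,$$
and we must show that this form is Hilbert--Schmidt. Every term that contains $\mathsf R$ is so by (F2). By (\ref{sep}), what remains is
\begin{equation}\label{rem}
\langle\Lambda g_1,(C_{s,0}-C_s)\Lambda g_2\rangle .
\end{equation}
By (F2) again, we may restrict both functions $\Lambda g_i$ to $[-3,3]$. There the kernel of $C_{s,0}-C_s$ is bounded, so (\ref{rem}) is Hilbert--Schmidt too.

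\medskip\noindent\textit{Step 3: the cost per scale.}
Write $\mathrm{KL}$ for relative entropy. We claim that
\begin{equation}\label{ent}
\mathrm{KL}(Q_z\,\|\,Q_{z,n})\le\kappa n+C,\qquad \|C_{z,0}-C_{z,n}\|_{HS}^2\le C(n+1).
\end{equation}
By the isometry of Step 1, we may compute with $C_{s,0}$ and $C_{s,n}$. The second bound follows by integrating the squared kernel.

For the first, split $I_0(s)$ into $I_n(s)$ and the surrounding annulus. The entropy is the mutual information between the two parts, plus the entropy of the annulus relative to white noise. The mutual information is bounded, because the spectra lie in $[1-|\beta|,1+|\beta|]$ and $\int_0^r\int_r^\infty(y+y')^{-2}dy\,dy'=\log2$. The entropy of the annulus is
$$-\tfrac12\operatorname{tr}\log(I-\beta^2\mathsf K^2),$$
where $\mathsf K$ has kernel $1/(\pi(y+y'))$ on $(r_n,r_0)$.

In the variable $v=\log y$, $\mathsf K$ is convolution with $1/(2\pi\cosh(v/2))$, compressed to an interval of length $n$. The symbol of this convolution is $1/\cosh\pi\omega$. The function $x\mapsto-\log(1-\beta^2x^2)$ is convex. Jensen's inequality, applied to each eigenvector of $\mathsf K$, therefore bounds the entropy by
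$$-\frac n{4\pi}\int_\R\log\Big(1-\frac{\sin^2\pi d}{\cosh^2\pi\omega}\Big)d\omega=\frac{nd^2}2 .$$
For the equality, both sides vanish at $d=0$, and the derivative of the left side in $d$ is
$$\frac n{4\pi}\int_\R\frac{\sin2\pi d}{\cosh v+\cos2\pi d}\,dv=nd .$$

\noindent\textit{Step 4: the joint density of two constraints.}
For $z'=(s+\delta,t+\delta')\in D$ put $r=\max(|\delta|,|\delta'|)$. Let $A(z,z')$ be the square root of the determinant of the covariance matrix of $(N_z,N_{z'})$ under $P$. Then
\begin{equation}\label{det}
A\ge c\,r^H\quad(k=1),\qquad A\ge c\,r^H\max(|\delta+\delta'|,r^\nu)\quad(k=2).
\end{equation}
Indeed, if $l_i$ are the coordinates of $(N_z,N_{z'})$ and $h_j$ are Cameron--Martin functions, then $A\ge|\det(l_i(h_j))|/\prod_j\|h_j\|$. A smooth bump of height one and radius $r$ has norm $O(r^{-\nu})$. We center the bumps at the coordinate of $z'$ that has moved by $r$, so that $N_z$ vanishes on them.

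Let $h_1$ equal $1$ on $[0.2,0.3]$ and $0$ on $[0.7,0.8]$. For $k=1$, use $h_1$ and a bump. For $k=2$, let $h_2$ equal $y-s$ and $0$ on these two intervals. Let $h_3$ be a bump with value $0$ and derivative $1$ at its center, which has norm $O(r^{-H})$. For $h_4$ take either a bump of height one, or a function of bounded norm equal to $y-s$ and $t-y$ on the two intervals. The latter has $N_z=0$ and $N_{z'}=(\delta+\delta',0)$. This gives (\ref{det}).

It follows that, for some $\eta>0$,
\begin{equation}\label{int}
\iint_{D^2}\frac{\min(|\delta|,|\delta'|)^{-\kappa-\eta}}{A(z,z')}\,dz\,dz'<\infty .
\end{equation}
For $k=1$ this holds because $\kappa<1/8$ and $H<1$. For $k=2$, the singular directions $\delta=0$, $\delta'=0$ and $\delta+\delta'=0$ are distinct. Polar coordinates thus bound the integral by $C\int_0^1r^{-H-\kappa-\eta}\log(2/r)\,dr$. This is finite for small $\eta$ when $H+\kappa<1$, that is, when $(H+\frac12)^2<2$. This is our hypothesis $\nu<\frac12+\sqrt2$.

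\medskip\noindent\textit{Step 5: absolute continuity.}
Let $\varphi(z)>0$ be the density of $N_z$ at zero under $Q_z$. We show that
$$\bar Q=\int_D\varphi(z)\,Q_z^0\,dz$$
is absolutely continuous with respect to the law of $X$ under $P$.

Let $\Pi$ be the orthogonal projection onto the functions that vanish outside $[0,1]$ and are constant on the dyadic intervals of length $2^{-m}$. Let $M_{z,n}$ be the density with respect to $P$ of the law in which $\xi$ has covariance $I+\Pi C_{z,n}\Pi$, and let $M_z=M_{z,0}$. Let $\chi$ be the uniform probability density on the ball of radius $1/m$ in $\R^k$, and put
$$Y_m=\int_DM_z\,\chi(N_z)\,dz .$$
As $m\to\infty$, the covariances converge and the $N_z$ stay uniformly nondegenerate. Hence $E[Y_m\Psi(X)]\to\int\Psi\,d\bar Q$ for every bounded continuous function $\Psi$ of finitely many values. So it suffices to prove that the $Y_m$ are uniformly integrable. The constants below do not depend on $m$.

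We use two finite-dimensional Gaussian computations. Let $M,M'$ be the densities for the covariances $I+\mathsf A$ and $I+\mathsf A'$, where $\mathsf A,\mathsf A'$ have finite rank and norm at most $|\beta|$. Then, for small $\theta>0$,
\begin{align}
E[MM']&=\det(I-\mathsf A\mathsf A')^{-1/2}\le\exp\big(C\|\mathsf A\mathsf A'\|_{\rm tr}\big),\label{g1}\\
E[M^{1+\theta}M'^{-\theta}]&\le\exp\big(\theta\,\mathrm{KL}(M\|M')+C\theta^2\|\mathsf A-\mathsf A'\|_{HS}^2\big).\label{g2}
\end{align}
The first comes from the identity $(I+\mathsf A)^{-1}+(I+\mathsf A')^{-1}-I=(I+\mathsf A)^{-1}(I-\mathsf A\mathsf A')(I+\mathsf A')^{-1}$, whose left side is positive because $|\beta|<1$. The second is the usual exponential bound for the quadratic form $\log(M/M')$. In both cases, the normalized integrand defines a Gaussian law with covariance at least $cI$.

Fix $K\ge1$, and let $G_z$ be the event that $M_z\le Ke^{(\kappa+\eta)n}M_{z,n}$ for all $n$. Projection decreases both quantities in (\ref{ent}). Hence (\ref{g2}) and Markov's inequality give
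$$E[M_z\chi(N_z)1_{G_z^c}]\le CK^{-\theta}\sum_{n\ge0}e^{-\theta\eta n+C\theta^2n}\le C'K^{-\theta},$$
for a fixed small $\theta$. It remains to bound in $L^2$, for fixed $K$, the variable
$$Y_m'=\int_DM_z\chi(N_z)1_{G_z}\,dz .$$

Given $z,z'$, let $n$ be the least integer with $3r_n\le\min(|\delta|,|\delta'|)$. We claim that
\begin{equation}\label{tr}
\|\Pi C_{z,n}\Pi C_{z',0}\Pi\|_{\rm tr}\le C .
\end{equation}
Let $L=I_n(s)\cup I_n(t)$. Then $C_{z,n}=C_{z,n}1_L$, and the commutator of $1_L$ with $\Pi$ has rank at most $8$. So it is enough to bound $\|1_LC_{z',0}\|_{\rm tr}$. This reduces to bounding $\|1_TC_{s+\delta}\|_{\rm tr}$ for two intervals $T$ of length $2r_n$, centered at distances $|\delta|$ and $|\delta'|$ from $s+\delta$. After scaling, each of these operators is a multiple of a restriction of the kernel $1/(y+y')$ on $[1,2]\times(0,\infty)$. That kernel is trace class, as one sees by expanding it in powers of $y-3/2$. This proves (\ref{tr}).

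By the definition of $G_z$, together with (\ref{g1}) and (\ref{tr}),
\begin{align*}
E[M_z1_{G_z}M_{z'}\chi(N_z)\chi(N_{z'})]&\le Ke^{(\kappa+\eta)n}\,E[M_{z,n}M_{z'}\chi(N_z)\chi(N_{z'})]\\
&\le CK\,\frac{\min(|\delta|,|\delta'|)^{-\kappa-\eta}}{A(z,z')} .
\end{align*}
By (\ref{int}), $E(Y_m')^2\le CK$. Uniform integrability follows.

\medskip\noindent\textit{Step 6: conclusion.}
Let $G$ be a Borel set of full measure. After removing a null set, $f(0)\ne f(1)$ for all $f\in G$. By Step 5, $Q_z^0(G)=1$ for almost every $z$. Fix such a $z$. By Step 2, for $Q_z^0$-almost every $f$, both $f$ and $g=\mathsf Jf$ lie in $G$.

These two curves have the same occupation measure and agree outside $[s,t]$. In particular $g\ne\check f$. Also $g\ne f$ almost surely, because $X(y)-X(s+t-y)$ has positive variance under $Q_z^0$ for $s<y<u$. This proves Theorem \ref{th:neg}.

For Theorem \ref{th:sign}(b), repeat the argument with $X=B$, $z=s\in[0.2,0.3]$, $C_{z,n}=C_{s,n}$ and $N_z=B(s)$. Let $\mathsf J$ change the sign of the increments after time $s$. The form in Step 2 is now just (\ref{rem}), and Steps 3 and 5 are unchanged. The integral (\ref{int}) is bounded by $C\int_0^1r^{-H-\kappa-\eta}dr$, which is finite for small $\eta$ when $H<\sqrt2-\frac12$. We obtain $f$ and $\mathsf Jf$ in $G$ with $f(s)=0$, so that $|\mathsf Jf|=|f|$, while $\mathsf Jf\ne\pm f$. \qed

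\subsection{Proof of Corollary \ref{co}}

Let $\Phi(f)=(\mu_f,\sgn(f(b)-f(a)))$. By martingale convergence, $Z_p\to E(X\mid\Phi(X))$ almost surely and in mean square.

Under the hypotheses of Theorem \ref{th:pos}, the Borel map $\Phi$ is injective on $G\cap\{f(a)\ne f(b)\}$, which has full measure. By the Lusin--Souslin theorem its inverse is Borel, so the limit is $X$.

Under those of Theorem \ref{th:neg}, suppose that $\inf_pE\|Z_p-X\|^2=0$. Then $X$ is almost surely a Borel function of $\Phi(X)$, so $\Phi$ is injective on a Borel set of full measure. This contradicts Theorem \ref{th:neg}. \qed

\end{document}
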